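# On the Limits of Universal Parallel Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel transfer learning, the prior for each task is conditioned on the training samples of the other tasks. Mahmud proved that universal sequential transfer, where the conditioning information is fixed, has an error bound essentially no worse than that of single-task learning. He also argued that parallel transfer reduces to the sequential case. We show that the guarantee does not survive this reduction.

We consider classification with uniformly distributed inputs and independent samples of size $n$ for each task. Both hypotheses and targets are decision trees with rational parameters. Without transfer, the expected squared errors have a finite sum over $n$. With universal parallel transfer, whatever the other tasks are, the error is $\Theta(1/n)$ for every noiseless target and $\Omega(n^{-1/2})$ for every noisy one. The second bound is tight when the noise rate has geometric mean below $1/e$. The error fails to converge to zero exactly when the label probabilities satisfy a combinatorial condition, which we call balance. For example, the method is inconsistent for label probabilities $(0.5,0.25,0.25)$ and consistent for $(0.4,0.3,0.3)$. Our upper bounds hold uniformly over all priors that give the target at least a fixed weight, with no restriction on likelihood ratios.

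## 1 Introduction

Transfer learning uses experience with some tasks to reduce the number of examples needed for another (Caruana, 1997; Baxter, 2000). In *sequential* transfer the source tasks are finished before work on the target begins. In *parallel* transfer all the tasks are learned together, so that the source samples grow along with the target sample. In either case one would like to know that irrelevant sources do no harm.

Mahmud (2009) gave such an assurance for sequential transfer. If a string $\varphi$ describes the source tasks, his universal prior gives the hypothesis $h$ the weight $2^{-K(h|\varphi)}$, where $K$ is Kolmogorov complexity. The theorem of Solomonoff (1978) and Hutter (2003) then bounds the total squared error on a target $\mu$ by $K(\mu|\varphi)\ln 2$. Up to an additive constant, this is at most the bound without transfer. In Sect. 4.3.1 of the same paper, Mahmud argues informally that batch parallel transfer is a collection of sequential transfers, with the samples of the other tasks in the role of $\varphi$.

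There is a difficulty in carrying the guarantee over. The bound controls a sum over sample sizes for one prior, whereas parallel transfer uses a different prior at each sample size. Each of these priors might commit its errors at the very size at which it is used. Passing from cumulative bounds to bounds at one sample size is a known problem in its own right (Grünwald and Kotłowski, 2011). In sequence prediction, hypotheses that change their behavior at time $n$ force an error of order at least $2^{-K(n)}$ (Hutter, 2007). In i.i.d. classification, however, no hypothesis can refer to the time.

The work closest to ours is that of Zhang (2006) on density estimation. He shows that prior mass alone gives a convergence rate when the likelihood is tempered. For the ordinary posterior he obtains convergence against each fixed test function, and shows that no Hellinger rate of this kind holds for a selected or sampled density. Like the earlier example of Barron et al. (1999), such negative results use many hypotheses that may fit the sample by chance. They do not settle the behavior of the Bayes predictor, since the average of many bad hypotheses can predict well. Grünwald and Langford (2007) and Zhu et al. (2026) establish failures of Bayesian classification when the noise model may be wrong. Wu et al. (2021) obtain negative transfer from a badly chosen conditional prior. In our setting the model is correct, and the weight of the target is bounded away from zero.

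For decision tree targets with uniform inputs, we determine exactly when universal parallel transfer is consistent, and we find its exact rate when the noise is low (Theorem 3.6). The lower bounds are proved in Sect. 4. The only information they take from the source samples is their size. The upper bounds are proved in Sect. 5, and hold for arbitrary priors that give the target at least a fixed weight. As a consequence we characterize the measurable classification tasks, with uniform inputs, on which prior mass alone forces the squared error of the Bayes predictor to converge uniformly (Corollary 5.6). Sect. 6 describes the range of noise in which the exact rate remains open.

## 2 Preliminaries

We write $K(x|y)$ for conditional prefix complexity and $K(x)$ for its unconditional version. We use the standard facts $\sum_x2^{-K(x|y)}\le1$ and $K(x|y)\le K(x)+O(1)$ (Li and Vitányi, 1997).

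The input space is $\mathcal I:=[0,1]^d$, with the uniform distribution. The label set is $\mathcal O:=\{1,\dots,q\}$, where $q\ge2$. An *example* is a pair $z=(x,y)\in\mathcal I\times\mathcal O$, and $D_n:=(z_1,\dots,z_n)$ denotes a sample.

A *hypothesis* is a measurable conditional distribution $h(y|x)$. It generates an example by drawing $x$ uniformly and then $y$ from $h(\cdot|x)$. We write $\mathbb E_h$ and $\Pr_h$ when examples are generated independently in this way. For a function $f$ of an example, let

$$h[f]:=\int\sum_yh(y|x)f(x,y)\,dx,\qquad h(D_n):=\prod_{i=1}^nh(y_i|x_i).$$

We use the norms

$$\|f\|^2:=\int\sum_yf(x,y)^2dx,\qquad \|f\|_1:=\int\sum_y|f(x,y)|\,dx\le\sqrt q\,\|f\|.$$

Any two hypotheses satisfy $\|h-h'\|^2\le2$.

We also need the following case of the Berry–Esseen theorem (Feller, 1971). Consider a sum of $m$ i.i.d. variables with values in $[0,\bar u]$ and standard deviation $\sigma>0$. Its distribution function is everywhere within $3\bar u/(\sigma\sqrt m)$ of the normal one with the same mean and variance.

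## 3 Universal Parallel Transfer Learning

We begin with the learning problem and the parallel prior. We then describe the two properties of a task that govern convergence, and state the main theorem.

### 3.1 Task Space and the Learning Problem

A *task* is a hypothesis $\mu$ that generates the data. A *prior* $W$ assigns non-negative weights, of total at most one, to countably many hypotheses.

**Definition 3.1** *The Bayes mixture and the Bayes predictor of $W$ are*

$$\mathbf M(D):=\sum_hW(h)h(D),\qquad g_D(y|x):=\frac{\sum_hW(h)h(D)h(y|x)}{\mathbf M(D)}.$$

*For a task with $W(\mu)>0$, the error at sample size $n$ is*

$$\mathrm{Err}_n(W,\mu):=\mathbb E_\mu\|g_{D_n}-\mu\|^2.$$

*Consider also the classifier that picks the first label maximizing $g_{D_n}(\cdot|x)$. Its expected misclassification probability, minus that of the best classifier for $\mu$, is denoted $\mathrm{Exc}_n(W,\mu)$.*

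For a fixed prior we have the following known result.

**Theorem 3.2 (Solomonoff, 1978; Hutter, 2003)** $\ \sum_{n\ge0}\mathrm{Err}_n(W,\mu)\le-\ln W(\mu)$.

Our task space $\mathcal H$ consists of the finite decision trees with axis-parallel tests, rational thresholds, and a rational probability vector at each leaf. We assume that leaves have positive volume, and we identify trees with strings encoding them.

**Definition 3.3** *A source sequence is a sequence of strings $\varphi_1,\varphi_2,\dots$ such that one fixed program computes $n$ from $\varphi_n$. The universal parallel transfer prior at sample size $n$ is*

$$\xi_n(h):=2^{-K(h|\varphi_n)},\qquad h\in\mathcal H.$$

In the intended case $\varphi_n$ lists $n$ examples from each of the other tasks, recorded to finite precision. Our bounds hold uniformly over the values of these strings. They therefore also hold for random source samples that are independent of the target sample.

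### 3.2 Noise and Balance

**Definition 3.4** *The noise rate of $\mu$ at $x$ is $\eta(x):=1-\max_y\mu(y|x)$. The task is noiseless if $\eta=0$ almost everywhere, and noisy otherwise. It has low noise if*

$$\int\ln\frac1{\eta(x)}\,dx>1,$$

*that is, if the geometric mean of $\eta$ is below $1/e$. The integral may be infinite.*

**Definition 3.5** *Let $0<c<1$. A probability vector $p$ on $\mathcal O$ is $c$-balanced if there is a random subset $A$ of its support such that*

$$p(A)=c\ \text{ always},\qquad \Pr(y\in A)=c\ \text{ whenever }p_y>0.$$

*A task $\mu$ is balanced if there is a single $c\in(0,1)$ such that $\mu(\cdot|x)$ is $c$-balanced for almost every $x$.*

The possible values of $A$ form a balanced collection in the sense of cooperative game theory (Shapley, 1967). We require in addition that they all have the same mass under $p$.

For example, $(\frac12,\frac14,\frac14)$ is $\frac12$-balanced, as one sees by choosing between $\{1\}$ and $\{2,3\}$ with a fair coin. The vector $(0.4,0.3,0.3)$ is not balanced, because no set containing the first label has the same mass as a set omitting it. In general a $c$-balanced vector has $p_y\le\min\{c,1-c\}$ for all $y$. So with two labels, the only balanced task is the fair coin.

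### 3.3 Convergence of Universal Parallel Transfer

**Theorem 3.6** *Let $\mu\in\mathcal H$, let $(\varphi_n)$ be any source sequence, and put $e_n:=\mathrm{Err}_n(\xi_n,\mu)$. As $n\to\infty$:*

1. *If $\mu$ is noiseless, then $e_n=\Theta(1/n)$.*
2. *If $\mu$ is noisy, then $e_n=\Omega(n^{-1/2})$. If it also has low noise, then $e_n=\Theta(n^{-1/2})$.*
3. *If $\mu$ is balanced, then $e_n=\Theta(1)$. Otherwise $e_n\to0$.*

*If each leaf of $\mu$ has a unique most probable label, parts 2 and 3 also hold for $\mathrm{Exc}_n(\xi_n,\mu)$. The constants depend only on $\mu$, the reference machine, and the program that computes $n$ from $\varphi_n$.*

Table 1 gives four examples.

| Label probabilities | Error of universal parallel transfer |
|---|---|
| $(1,\ 0,\ 0)$ | $\Theta(1/n)$ |
| $(0.7,\ 0.15,\ 0.15)$ | $\Theta(n^{-1/2})$ |
| $(0.5,\ 0.25,\ 0.25)$ | $\Theta(1)$ |
| $(0.4,\ 0.3,\ 0.3)$ | $o(1)$ and $\Omega(n^{-1/2})$ |

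Table 1. Theorem 3.6 applied to four trees with a single leaf.

By Theorem 3.2, the errors of the single-task prior $2^{-K(h)}$ have a finite sum. They are therefore $o(1/n)$ outside a set of sample sizes of density zero. Hence on *every* target in $\mathcal H$, parallel transfer is worse than no transfer by a factor that tends to infinity along a set of sample sizes of density one.

**PROOF.** [Proof of Theorem 3.6] We have $\xi_n(\mu)\ge2^{-K(\mu)-O(1)}$ for all $n$. Part 1 is Theorem 4.2. The other lower bounds are Theorem 4.3, and the other upper bounds on $e_n$ follow from Theorems 5.1 and 5.2.

It remains to bound $\mathrm{Exc}_n$ from above. Let $\Delta>0$ be the least gap between the two largest probabilities at a leaf. Suppose the classifier picks at $x$ a label whose true probability is below the maximum by $s\ge\Delta$. Then the errors of $g_{D_n}(\cdot|x)$ on that label and on the best label add up to at least $s$ in absolute value. The squared error at $x$ is thus at least $s^2/2\ge s\Delta/2$, which gives $\mathrm{Exc}_n\le2e_n/\Delta$. $\square$

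We use the following conventions in the remaining proofs. Normalizing a prior leaves its predictor unchanged and does not decrease any weight, so we assume that priors have total mass one. Under $\mathbb E_{\mathbf M}$ and $\Pr_{\mathbf M}$, a hypothesis $h$ is drawn from the prior and then generates all the examples. In this experiment $g_D=\mathbb E_{\mathbf M}[h\,|\,D]$, and $g_D$ is the conditional law of any further example.

We put $L(D):=\mathbf M(D)/\mu(D)$, with $L(D):=\infty$ if $\mu(D)=0$. Then $L\ge W(\mu)$, and every non-negative function $F$ of the sample satisfies

$$\mathbb E_\mu[LF]=\mathbb E_{\mathbf M}\big[F\,1\{L<\infty\}\big]\le\mathbb E_{\mathbf M}F. \tag{3.1}$$

## 4 Lower Bounds for the Universal Prior

Here we construct trees that mislead the predictor at sample size $n$ and that are cheap to describe once $n$ is known. The universal prior also contains all other trees, so we must make sure that these cannot cancel the error.

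### 4.1 Noiseless and Noisy Tasks

The next lemma is a form of the standard Occam argument (Blumer et al., 1987).

**Lemma 4.1** *Suppose $W(\nu)\ge w>0$, and let $Z:=\{(x,y):\nu(y|x)=0\}$. For every $k\ge1$,*

$$\mathbb E_\nu\,g_{D_k}[1_Z]\le\frac{1+\ln(1/w)}k.$$

**PROOF.** The posterior weight of $h$ is at most $W(h)h(D_k)/(w\nu(D_k))$, and

$$\mathbb E_\nu\frac{h(D_k)}{\nu(D_k)}=(1-h[1_Z])^k.$$

So the expected posterior mass of $\{h:h[1_Z]>s\}$ is at most $\min\{1,e^{-sk}/w\}$. Integrating over $s\ge0$ gives the bound. $\square$

**Theorem 4.2** *If $\mu\in\mathcal H$ is noiseless, then $\mathrm{Err}_n(\xi_n,\mu)=\Theta(1/n)$.*

**PROOF.** The squared error at an input is at most twice the probability assigned there to wrong labels. So the upper bound follows from Lemma 4.1 with $\nu=\mu$.

For the lower bound, let $h$ be the noiseless tree that shifts the label of $\mu$ cyclically when the first coordinate of $x$ is below $1/n$, and agrees with $\mu$ elsewhere. It is computable from $\mu$ and $n$, so $\xi_n(h)\ge\kappa$ for a constant $\kappa>0$. For $n\ge2$, with probability $(1-1/n)^n\ge1/4$ no training input falls in the altered region. In that case $h(D_n)=1\ge\mathbf M(D_n)$, so $h$ has posterior weight at least $\kappa$. Hence the error is at least $\kappa^2/(4n)$. $\square$

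**Theorem 4.3** *If $\mu\in\mathcal H$ is noisy, then $\mathrm{Err}_n(\xi_n,\mu)=\Omega(n^{-1/2})$. If it is balanced, then $\mathrm{Err}_n(\xi_n,\mu)=\Omega(1)$. Both bounds also hold for $\mathrm{Exc}_n$ when each leaf has a unique most probable label.*

We will use many trees, each of which restricts $\mu$ to a randomly chosen set of labels at every input. Random families of this kind appear in the counterexamples mentioned in the Introduction. We choose the size of the family so that its last surviving members are eliminated near sample size $n$. The family can then keep substantial posterior weight just as its errors stop averaging out.

### 4.2 Proof of Theorem 4.3

**PROOF.** *Step 1: splitting the task.* For each leaf we choose a random non-empty subset $A$ of the support of $\mu(\cdot|x)$, whose law has rational probabilities. We also choose numbers $\beta(x,y)\in(0,1]$, which depend on $x$ only through its leaf. We require

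$$\mu(A|x)=\beta(x,y)\ \text{ for }y\in A,\qquad \Pr(y\in A)=\beta(x,y)\ \text{ when }\mu(y|x)>0. \tag{4.1}$$

In the *balanced case*, take $\beta:=c$ and take $A$ from Definition 3.5. The number $c$ is rational because $\mu$ is. The law of $A$ solves a system of linear equations and inequalities with rational coefficients, so it can be chosen rational.

In the *general noisy case*, take a leaf $I_0$ whose label distribution $p$ is not a point mass. By splitting this leaf if necessary, we may assume that its volume $v_0$ is less than one. On $I_0$, let $A=\{y\}$ with probability $p_y$. There we put $\beta(x,y):=p_y$ if $p_y>0$, and $\beta(x,y):=1/2$ otherwise. On all other leaves let $A$ be the whole support and let $\beta:=1$.

In both cases put $u:=-\ln\beta$, $\bar u:=\max u$, and $S(D):=\sum_{z\in D}u(z)$.

*Step 2: the trees.* Let $k\ge2$ be a constant, to be fixed in Step 5, and let $m:=n-k$. From $m$ we can compute a power of two $T$ such that

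$$\big|\ln T-m\,\mu[u]\big|\le1.$$

Cut each leaf into slabs, one for each possible value of a tuple $(A_1,\dots,A_T)$ of independent copies of $A$. The relative volume of a slab is the probability of its tuple. Write $A_j(x)$ for the $j$th set attached to the slab containing $x$. Define the tree $h_j$ by conditioning $\mu(\cdot|x)$ on $A_j(x)$.

Given $\varphi_n$, we can describe $h_j$ by $\mu$, a self-delimiting code for $k$, and exactly $\log_2T$ bits for $j$. Hence

$$\xi_n(h_j)\ge\frac{\kappa}{k^2T}, \tag{4.2}$$

where $\kappa>0$ does not depend on $n$, $k$ or $j$.

Let $Q$ denote the experiment that picks $j$ uniformly and generates the sample from $h_j$. By (4.1), its density with respect to $\mu$ is

$$\Lambda(D)=\frac{e^{S(D)}}T\sum_{j=1}^T1\{y\in A_j(x)\text{ for all }(x,y)\in D\}.$$

Under $\mu$, condition on the leaves and labels of the examples. This fixes $S$. The $T$ indicators are then independent, and by (4.1) each has mean $e^{-S}$. Therefore

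$$\mathbb E_\mu[\Lambda\,|\,S]=1,\qquad \mathbb E_\mu[\Lambda^2\,|\,S]\le1+e^S/T. \tag{4.3}$$

*Step 3: the critical event.* For a constant $C$, let

$$B:=\{|S(D_m)-\ln T|\le C\},\qquad \pi:=\Pr\nolimits_\mu(B).$$

By (4.3), $\Pr_Q(B)=\pi$ too. We claim that there are $C,C'$, independent of $k$, such that for large $m$

$$\Pr\nolimits_{\mathbf M}(B)\le C'\pi, \tag{4.4}$$

where $\pi=1$ in the balanced case and $\pi\ge m^{-1/2}$ in the general noisy case.

In the balanced case $S(D_m)$ is constant, and $C=C'=1$ will do.

In the general noisy case, consider an example generated by *any* hypothesis $h$. The variable $u(z)$ is zero with probability $1-v_0$, and otherwise it is at least a fixed positive number. So its standard deviation lies in $[\sigma_0,\bar u]$, with $\sigma_0>0$ independent of $h$. Put $b_0:=3\bar u/\sigma_0$. The Berry–Esseen theorem gives

$$\Pr\nolimits_h(B)\le\frac{C/\sigma_0+2b_0}{\sqrt m}.$$

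Under $\mu$, the interval defining $B$ lies within $C+1$ of the mean of $S(D_m)$. For large $m$ the approximating normal density is at least $1/(3\bar u\sqrt m)$ on this interval, so

$$\pi\ge\frac{2C/(3\bar u)-2b_0}{\sqrt m}.$$

Choose $C$ so that this numerator is at least one. Averaging the upper bound over the prior proves (4.4), with $C':=C/\sigma_0+2b_0$.

*Step 4: controlling the rest of the prior.* Put $a:=4C'(1+e^C)$ and $B':=B\cap\{L(D_m)\le a\}$. By (3.1) and (4.4), $\Pr_\mu(B\setminus B')\le C'\pi/a$. The Cauchy–Schwarz inequality and (4.3) give

$$\Pr\nolimits_Q(B\setminus B')\le\sqrt{(1+e^C)\pi}\,\sqrt{C'\pi/a}=\pi/2.$$

Thus $\Pr_Q(B')\ge\pi/2$.

Suppose that $D_m$ is generated by $h_j$ and that $B'$ occurs. By (4.2), the posterior weight of $h_j$ is at least

$$\frac{\kappa}{k^2T}\cdot\frac{e^{S(D_m)}}{L(D_m)}\ge\frac{\kappa e^{-C}}{ak^2}=:w_k.$$

*Step 5: the last $k$ examples.* Let

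$$\theta:=\int g_{D_n}(\mathcal O\setminus A_j(x)\,|\,x)\,dx,\qquad \gamma:=\int\mu(\mathcal O\setminus A_j(x)\,|\,x)\,dx.$$

Here $\gamma$ equals $1-c$ in the balanced case and $v_0(1-\sum_yp_y^2)$ in the other. It is positive and independent of $j,k,n$.

Apply Lemma 4.1 with $\nu=h_j$, taking the posterior after $D_m$ as the prior. On $B'$ we get

$$\mathbb E_Q[\theta\,|\,j,D_m]\le\varepsilon_k:=\frac{1+\ln(1/w_k)}k.$$

Since $\varepsilon_k\to0$, we can fix $k$ with $\varepsilon_k\le\gamma/2$. We have $\gamma-\theta\le\sqrt q\,\|g_{D_n}-\mu\|$, so Jensen's inequality gives

$$\mathbb E_Q\big[1_{B'}\|g_{D_n}-\mu\|^2\big]\ge\frac\pi2\cdot\frac{\gamma^2}{4q}. \tag{4.5}$$

Finally we change the measure back to $\mu$. By (4.2), $\Lambda\le k^2L/\kappa$. Each new example multiplies $\Lambda$ by at most $e^{\bar u}$. So on $B'$,

$$\Lambda(D_n)\le e^{k\bar u}k^2a/\kappa=:C''.$$

Together with (4.5), this yields $\mathrm{Err}_n(\xi_n,\mu)\ge\pi\gamma^2/(8qC'')$. This proves both bounds on the squared error.

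*Step 6: classification error.* Suppose the most probable label $y^*(x)$ is unique at each leaf, and leads by at least $\Delta>0$. The set of inputs with $y^*(x)\notin A_j(x)$ has volume $\gamma'>0$, equal to $1-c$ or $v_0(1-\max_yp_y)$ in the two cases.

If the classifier picks $y^*(x)$ at such an input, then $g_{D_n}(y^*(x)|x)\ge1/q$. This can happen on a set of volume at most $q\theta$. The excess classification error is therefore at least $\Delta(\gamma'-q\theta)$. Fixing $k$ with $q\varepsilon_k\le\gamma'/2$ and changing the measure as in Step 5, we obtain $\mathrm{Exc}_n\ge\pi\Delta\gamma'/(4C'')$. $\square$

## 5 Upper Bounds for Arbitrary Priors

We now allow $\mu$ and the hypotheses in the prior to be arbitrary measurable conditional distributions. In particular, the hypotheses may give probability zero to labels that do occur.

### 5.1 Uniform Convergence Results

**Theorem 5.1** *If $\mu$ has low noise, there is a constant $C_\mu$ such that, for every prior with $W(\mu)\ge w>0$ and every $n\ge1$,*

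$$\mathrm{Err}_n(W,\mu)\le\frac{C_\mu}{w\sqrt n}.$$

**Theorem 5.2** *If $\mu$ is not balanced, then for every $0<w\le1$,*

$$\lim_{n\to\infty}\ \sup_{W:\,W(\mu)\ge w}\mathrm{Err}_n(W,\mu)=0.$$

Both proofs use the fact that a symmetric function of many independent examples has little correlation with any one of them. The same principle underlies the square-root bound on the total influence of a monotone function (O'Donnell, 2014). We also need the following weak convergence estimate, which is an elementary relative of Theorem 3.2 of Zhang (2006).

**Lemma 5.3** *Let $|f|\le H$, let $\bar f_n:=\frac1n\sum_{i\le n}f(z_i)$, and let $m\ge n\ge1$. Then for every $a>0$,*

$$\mathbb E_{\mathbf M}\big(g_{D_m}[f]-\bar f_n\big)^2\le H^2/n, \tag{5.1}$$

$$\mathbb E_{\mathbf M}\Big[1\{L(D_n)\le a\}\,\big|g_{D_m}[f]-\mu[f]\big|\Big]\le(1+a)H/\sqrt n. \tag{5.2}$$

**PROOF.** We have $g_{D_m}[f]-\bar f_n=\mathbb E_{\mathbf M}[\,h[f]-\bar f_n\,|\,D_m]$. Given $h$, the variable $\bar f_n$ has mean $h[f]$ and variance at most $H^2/n$. So (5.1) follows from Jensen's inequality. By (3.1),

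$$\mathbb E_{\mathbf M}\big[1\{L(D_n)\le a\}|\bar f_n-\mu[f]|\big]\le a\,\mathbb E_\mu|\bar f_n-\mu[f]|\le aH/\sqrt n.$$

The triangle inequality and (5.1) now give (5.2). $\square$

### 5.2 Proof of Theorem 5.1

For $\frac12\le\alpha<1$ and $s,t\ge0$, define

$$J(s,t):=\alpha s+(1-\alpha)t-s^\alpha t^{1-\alpha}.$$

This function is convex and homogeneous of degree one, hence subadditive. The weighted arithmetic–geometric mean inequality gives $(2\alpha-1)s+2(1-\alpha)\sqrt{st}\ge s^\alpha t^{1-\alpha}$. This yields the known refinement of Young's inequality (Kittaneh and Manasrah, 2010), which for $s,t\in[0,1]$ gives

$$J(s,t)\ge(1-\alpha)(\sqrt s-\sqrt t)^2\ge\frac{1-\alpha}4(s-t)^2. \tag{5.3}$$

**Lemma 5.4** *For $0\le\eta<1$ and $0\le r\le1$, we have $J(r,\eta)\ge b(\eta)J(1-r,1-\eta)$, where*

$$b(\eta):=\frac{J(1,\eta)}{J(0,1-\eta)}=\frac{\alpha+(1-\alpha)\eta-\eta^{1-\alpha}}{(1-\alpha)(1-\eta)}.$$

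**PROOF.** For $t>0$, Taylor's formula gives

$$J(s,t)=\alpha(1-\alpha)t^{1-\alpha}(s-t)^2\int_0^1(1-v)\big(t+v(s-t)\big)^{\alpha-2}dv.$$

The integral decreases with $s$. For $\eta>0$, the ratio $J(r,\eta)/J(1-r,1-\eta)$ therefore decreases with $r\ne\eta$, and is smallest at $r=1$. Both sides of the inequality vanish at $r=\eta$. The case $\eta=0$ follows by continuity. $\square$

**PROOF.** [Proof of Theorem 5.1] We first construct a test function. Let $y^*(x)$ be the first most probable label under $\mu$, and define

$$\psi_0(x,y):=\begin{cases}-b(\eta(x))&\text{if }y=y^*(x),\\1&\text{otherwise.}\end{cases}$$

This is bounded because $\eta(x)\le1-1/q$. For any hypothesis $g$, subadditivity and Lemma 5.4, with $r=1-g(y^*(x)|x)$, show that

$$\sum_y\psi_0(x,y)\,J\big(g(y|x),\mu(y|x)\big)\ge0. \tag{5.4}$$

Moreover,

$$\mu[\psi_0]=\int\big(\eta-(1-\eta)b(\eta)\big)dx=1-\int\frac{1-\eta(x)^{1-\alpha}}{1-\alpha}\,dx.$$

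As $\alpha\uparrow1$, the last integrand increases to $\ln(1/\eta(x))$. By the low noise assumption and monotone convergence, we can fix $\alpha$ so that $\tau:=-\mu[\psi_0]$ is positive.

Let $\psi:=\psi_0+\tau$, so that $\mu[\psi]=0$, and let $c_0:=\tau(1-\alpha)/4$. By (5.3), (5.4) and the definition of $J$,

$$c_0\|g-\mu\|^2\le\int\sum_y\psi\,J(g,\mu)\,dx=\alpha\,g[\psi]-\int\sum_y\psi\,g^\alpha\mu^{1-\alpha}dx. \tag{5.5}$$

Write $L_n:=L(D_n)$ and take $g=g_{D_n}$. Under $\mu$ we have

$$L_{n+1}=L_n\,\frac{g(y_{n+1}|x_{n+1})}{\mu(y_{n+1}|x_{n+1})}.$$

Multiply (5.5) by $L_n^\alpha$ and take expectations. Since $L_n^\alpha\ge w$, we obtain

$$c_0w\,\mathrm{Err}_n(W,\mu)\le\alpha\,\mathbb E_\mu\big[L_n^\alpha\,g[\psi]\big]-\mathbb E_\mu\big[L_{n+1}^\alpha\,\psi(z_{n+1})\big].$$

The function $L_{n+1}$ is symmetric in the examples, so we may replace $\psi(z_{n+1})$ by the empirical mean $\bar\psi_{n+1}$. The right side is then at most

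$$\mathbb E_\mu\big[L_n^\alpha|g[\psi]-\bar\psi_n|\big]+\mathbb E_\mu\big[L_n^\alpha|\bar\psi_n|\big]+\mathbb E_\mu\big[L_{n+1}^\alpha|\bar\psi_{n+1}|\big]. \tag{5.6}$$

By Jensen's inequality and (3.1), the first term is at most

$$\Big(\mathbb E_\mu\big[L_n|g[\psi]-\bar\psi_n|^{1/\alpha}\big]\Big)^\alpha\le\Big(\mathbb E_{\mathbf M}|g[\psi]-\bar\psi_n|^{1/\alpha}\Big)^\alpha\le\frac{\sup|\psi|}{\sqrt n}.$$

The last step uses $1/\alpha\le2$ and (5.1).

By Hölder's inequality and $\mathbb E_\mu L_n\le1$, the second term of (5.6) is at most $(\mathbb E_\mu|\bar\psi_n|^{1/(1-\alpha)})^{1-\alpha}$. This is $O(n^{-1/2})$ by Hoeffding's inequality, because $\psi$ is bounded and has mean zero. The third term is bounded in the same way. All the constants depend only on $\mu$. $\square$

### 5.3 Proof of Theorem 5.2

We will show that when $L$ is bounded, the predictor a few steps later has a nearly constant likelihood ratio to $\mu$ on the examples it generates. For a task that is not balanced, this and weak convergence together force the predictor to be close to $\mu$.

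For a hypothesis $g$, put

$$r_g(x,y):=\frac{g(y|x)}{g(y|x)+\mu(y|x)},$$

with $r_g(x,y):=1$ whenever $\mu(y|x)=0$. Let $V(g)$ be the variance of $r_g(z)$ when $g$ generates $z$. For any two hypotheses,

$$g\big[|r_g-r_{g'}|\big]\le\|g-g'\|_1. \tag{5.7}$$

Indeed, the difference vanishes where $\mu=0$, and elsewhere

$$g\,|r_g-r_{g'}|=\frac{g\mu\,|g-g'|}{(g+\mu)(g'+\mu)}\le|g-g'|.$$

**Lemma 5.5** *Suppose $\mu$ is not balanced, and let $\varepsilon>0$. There are an integer $H$ and bounded functions $f_1,\dots,f_H$ such that every hypothesis $g$ satisfies*

$$\|g-\mu\|^2\le\varepsilon+H\Big(V(g)+\sum_{j\le H}\big|g[f_j]-\mu[f_j]\big|\Big).$$

**PROOF.** Let $f_1,f_2,\dots$ enumerate the functions $(x,y)\mapsto F(\mu(\cdot|x))\,1\{y=o\}$. Here $o\in\mathcal O$, and $F$ ranges over a countable dense set of continuous functions on the probability simplex.

If no $H$ works, there are hypotheses $g_i$ with

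$$\|g_i-\mu\|^2>\varepsilon,\qquad V(g_i)\to0,\qquad g_i[f_j]\to\mu[f_j]\ \text{ for every }j.$$

By compactness we can pass to a subsequence along which $g_i[r_{g_i}]$ converges to some $\rho$, and the pair $(\mu(\cdot|x),g_i(\cdot|x))$, with $x$ uniform, converges in distribution to a pair $(p,v)$. Then $p$ has the law of $\mu(\cdot|x)$, and

$$\mathbb E[v\,|\,p]=p,\qquad \mathbb E\sum_y(v_y-p_y)^2\ge\varepsilon,\qquad \mathbb E\sum_yv_y\Big(\frac{v_y}{v_y+p_y}-\rho\Big)^2=0.$$

In the last expression a summand is taken to be zero when $v_y=0$, which makes it continuous.

Let $A:=\{y:v_y>0\}$. By the first identity, $A$ is almost surely contained in the support of $p$. The third identity then shows that $0<\rho<1$ and that $v_y=p_y/c$ on $A$, where $c:=(1-\rho)/\rho$. Summing over $A$ gives $p(A)=c$. The first identity now gives $\Pr(y\in A\,|\,p)=c$ whenever $p_y>0$. Finally $c<1$, since $c=1$ would imply $v=p$.

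So the conditional law of $A$ given $p$ shows that almost every $\mu(\cdot|x)$ is $c$-balanced. This is a contradiction. $\square$

**PROOF.** [Proof of Theorem 5.2] Fix $\varepsilon,\delta\in(0,1)$ and put $a:=1/\varepsilon$. For integers $k\ge0$, define

$$t(k):=\ln\frac{q(k+1)}\delta,\qquad R(k):=\ln\frac aw+(k+1)t(k),\qquad N(k):=\Big\lceil\frac{R(k)^2}\delta\Big\rceil.$$

Let $k_0:=0$ and $k_{i+1}:=k_i+N(k_i)$ for $0\le i<\lceil1/\delta\rceil$. These finitely many numbers do not depend on $n$ or $W$, and we take $n$ larger than all of them.

Until the last step, expectations and probabilities are under $\mathbf M$. Constants in $O(\cdot)$ depend only on $q$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over priors with $W(\mu)\ge w$.

*Step 1: a time at which the predictor is stable.* We use the familiar pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Let $s_j:=\mathbb E\|g_{D_j}\|^2\in[0,1]$. Predictors are conditional expectations of $h$, and the examples are exchangeable. So whenever $D$ is a subsample of $\tilde D$,

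$$\mathbb E\|g_{\tilde D}-g_D\|^2=s_{|\tilde D|}-s_{|D|}.$$

In particular $(s_j)$ is non-decreasing, and some $i<\lceil1/\delta\rceil$ has $s_{n+k_{i+1}}-s_{n+k_i}\le\delta$. Put $k:=k_i$ and $m:=n+k$, and write $t,R,N$ for $t(k),R(k),N(k)$.

Let $h$ generate two additional examples $z_0,z_0'$. Define

$$D:=(z_1,\dots,z_m),\qquad D':=(z_N,\dots,z_{m+N-1}),\qquad D'':=(z_1,\dots,z_{m+N-1}),$$

and let $g,g',g''$ be the corresponding predictors. Since $s_{m+N}-s_m\le\delta$,

$$\mathbb E\|g''-g\|_1,\quad \mathbb E\|g''-g'\|_1,\quad \mathbb E\|g_{(D,z_0)}-g\|_1\ \le\ \sqrt{q\delta}. \tag{5.8}$$

Given $D''$, the example $z_0$ has law $g''$. Comparing both $r_g$ and $r_{g'}$ with $r_{g''}$ by (5.7), we get

$$\mathbb E\big(r_g(z_0)-r_{g'}(z_0)\big)^2\le\mathbb E\big|r_g(z_0)-r_{g'}(z_0)\big|\le2\sqrt{q\delta}. \tag{5.9}$$

*Step 2: using symmetry.* Let $\Phi:=\min\{\ln L,R\}$. Since $L\ge w$, we have $|\Phi|\le R$. Put

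$$X:=\Phi(D,z_0)-\Phi(D,z_0').$$

Exchanging $z_0$ and $z_0'$ shows that

$$\mathbb E\big[X\,(r_{g'}(z_0)-r_{g'}(z_0'))\big]=2\,\mathbb E\big[\Phi(D,z_0)\,(r_{g'}(z_0)-h[r_{g'}])\big].$$

Condition on $h$ and on all $z_j$ with $j\ge N$. Then $g'$ is fixed, and $\Phi(D,z_0)$ is a symmetric function of the i.i.d. examples $z_0,\dots,z_{N-1}$. We may therefore replace $r_{g'}(z_0)$ by its average over these $N$ examples. This average has mean $h[r_{g'}]$ and standard deviation at most $1/(2\sqrt N)$. Hence

$$\Big|\mathbb E\big[X\,(r_{g'}(z_0)-r_{g'}(z_0'))\big]\Big|\le R/\sqrt N\le\sqrt\delta. \tag{5.10}$$

*Step 3: replacing $g'$ by $g$.* We need a bound on $\mathbb EX^2$ that does not grow with $R$. When $L(D)$ is finite, adding $z=(x,y)$ changes $\ln L$ by

$$\ell(z):=\ln\frac{g(y|x)}{\mu(y|x)}.$$

When $L(D)$ is infinite, $\Phi$ does not change. So adding $z$ decreases $\Phi$ by at most $\ln(1/g(y|x))$. It can increase $\Phi$ only if $L(D)\le e^R$, and then by at most $\min\{\ln(1/\mu(y|x)),2R\}$.

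Let $f(x,y):=\min\{\ln^2\mu(y|x),4R^2\}$. Since $s\ln^2s\le1$ on $[0,1]$, we have $g[\ln^2g]\le q$ and $\mu[f]\le q$. By (5.2), applied at sample size $m$,

$$\mathbb E\big(\Phi(D,z_0)-\Phi(D)\big)^2\le q+\mathbb E\big[1\{L(D)\le e^R\}\,g[f]\big]\le2q+o(1).$$

Thus $\mathbb EX^2\le9q$ for large $n$. Combining this with (5.9) and (5.10) by the Cauchy–Schwarz inequality gives

$$\mathbb E\big[X\,(r_g(z_0)-r_g(z_0'))\big]\le O(\delta^{1/4}). \tag{5.11}$$

*Step 4: the likelihood ratio is nearly constant.* If $L(D)=\infty$, then $X=0$. Otherwise both $\Phi(D,z)$ and $r_g(z)=1/(1+e^{-\ell(z)})$ are non-decreasing functions of $\ell(z)$. So the integrand in (5.11) is non-negative. On the event

$$\Gamma:=\{L(D,z_0)\le e^R\text{ and }L(D,z_0')\le e^R\}$$

we have $X=\ell(z_0)-\ell(z_0')$. The logistic function is 1-Lipschitz, so on $\Gamma$ the integrand is at least $(r_g(z_0)-r_g(z_0'))^2$.

Let $G:=\{L(D_n)\le a\}$. By the choice of $R$, the event $\Gamma$ occurs if $G$ does and each of the $k+2$ examples $z_{n+1},\dots,z_m,z_0,z_0'$ has $\mu(y|x)\ge e^{-t}$. Each of these examples has conditional law $g_{D_n}$ given $D_n$. The set $\{(x,y):\mu(y|x)<e^{-t}\}$ has probability at most $qe^{-t}=\delta/(k+1)$ under $\mu$. Applying (5.2) to its indicator and taking a union bound, we get $\Pr(G\setminus\Gamma)\le2\delta+o(1)$. Hence

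$$\mathbb E\big[1_G\,(r_g(z_0)-r_g(z_0'))^2\big]\le O(\delta^{1/4})+o(1).$$

Given $D$, the law of $z_0$ is $g$. Given $(D,z_0)$, the law of $z_0'$ is $g_{(D,z_0)}$. By (5.8), replacing the latter law by $g$ changes this expectation by at most $\sqrt{q\delta}$. After the replacement it equals $2\,\mathbb E[1_GV(g)]$. So

$$\mathbb E[1_GV(g)]\le O(\delta^{1/4})+o(1). \tag{5.12}$$

*Step 5: conclusion.* Take $H$ and $f_1,\dots,f_H$ from Lemma 5.5. They depend only on $\mu$ and $\varepsilon$. By that lemma, (5.2) and (5.12),

$$\mathbb E\big[1_G\|g-\mu\|^2\big]\le\varepsilon+H\cdot O(\delta^{1/4})+o(1).$$

Since $g_{D_n}=\mathbb E[g\,|\,D_n]$ and $G$ depends only on $D_n$, Jensen's inequality gives the same bound with $g_{D_n}$ in place of $g$.

Finally, $\Pr_\mu\le\Pr_{\mathbf M}/w$, and (3.1) gives $\Pr_\mu(G^c)\le1/a=\varepsilon$. Therefore

$$\mathrm{Err}_n(W,\mu)\le2\varepsilon+\frac{\varepsilon+H\cdot O(\delta^{1/4})+o(1)}w.$$

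Letting $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$ completes the proof. $\square$

### 5.4 Extension to Measurable Tasks

If we ask about the worst prior instead of the universal one, the characterization of consistency needs no restriction to trees.

**Corollary 5.6** *Let $\mu$ be any measurable task and let $0<w<1$. Then $\sup_{W:\,W(\mu)\ge w}\mathrm{Err}_n(W,\mu)$ tends to zero if and only if $\mu$ is not balanced.*

**PROOF.** One direction is Theorem 5.2. For the other, let $\mu$ be balanced with constant $c$. Partition the inputs according to the support of $\mu(\cdot|x)$ and the family of its subsets of mass $c$. There are finitely many parts. On each part of positive volume, one law for $A$ satisfies Definition 3.5 at every input. We use these parts as the leaves in Sect. 4.2.

Lyapunov's theorem implies that, given finitely many finite atomless measures on a set, the set can be partitioned in any finite list of prescribed proportions simultaneously for all of them (Dubins and Spanier, 1961). Apply this on each part to the $q$ measures $\mu(y|x)\,dx$, and use the resulting pieces in place of the slabs. Under $\mu$, given the part and the label, the sets $A_1(x),\dots,A_T(x)$ are again independent copies of $A$. So (4.3) holds.

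Give $\mu$ the weight $w$, and give each $h_j$ the weight $(1-w)/T$. This prior satisfies the bound in (4.2) with $\kappa=1-w$. Steps 3–5 of the balanced case now apply unchanged, and bound the error below by a positive constant for all large $n$. $\square$

## 6 Discussion

The safety of universal sequential transfer depends on the source information staying fixed. Once it grows with the target sample, the total error is infinite on every decision tree task with uniform inputs. On balanced tasks the error does not even tend to zero. None of this conflicts with the sequential theorems of Mahmud (2009): each prior $\xi_n$ satisfies Theorem 3.2, but it is used at only one sample size.

There are known ways to avoid the effect. One can freeze the source information, which brings back Theorem 3.2. Alternatively, one can replace the likelihood by its square root. Corollary 3.1 of Zhang (2006) then gives error $O(K(\mu|\varphi_n)/n)$ at every sample size.

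Two quantitative questions remain. First, we have not determined the rate for tasks that are not balanced and do not have low noise. For trees in this range we know only that the error is $o(1)$ and $\Omega(n^{-1/2})$. With two labels and a constant noise rate, this is the range $1/e\le\eta<1/2$, and we do not know whether $1/e$ is a true threshold. Second, we have not optimized the dependence of the constants on the complexity of the target. The bound obtained from Theorem 5.1 is exponential in $K(\mu)$.
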